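# The Exact Worst-Case Size of Kernel Permutation Tests on Regression Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise models are commonly checked by applying the HSIC permutation test to covariates and fitted residuals. Permuting ignores the fit, yet with cross-fitted residuals the test has been observed to be strongly conservative. We determine when this can be relied on. For least-squares learners such as kernel ridge regression, the largest asymptotic size over all kernels is exactly $\mathbb P(J\chi^2_r>\chi^2_{r,\alpha})$. Here $r+1$ is the number of covariate values and $J$ is the standardized Fisher information of the noise. Thus only Gaussian noise is safe for every kernel, and with a continuous covariate every other noise law has worst-case size one. Translation-invariant kernels have a different threshold. For Gaussian scale mixtures, their worst-case size is $O(\alpha)$ if at least half of the noise variance is purely Gaussian, and one otherwise. We also find the sharp bandwidth threshold for Gaussian kernels under log-concave noise, and give a rank-two correction of the Gram matrix that makes the permutation test asymptotically exact.

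## 1 Introduction

Residual independence is the basic diagnostic for an additive noise model $Y=m(X)+\epsilon$, and it underlies a widely used approach to causal discovery (Peters et al., 2014). It is usually assessed with the Hilbert–Schmidt Independence Criterion (HSIC), calibrated by permutation (Gretton et al., 2007). This calibration would be exact for the true errors, but fitted residuals lack the required exchangeability.

Wornbard et al. (2026) address the problem with a Hilbert-valued one-step estimator and a bootstrap test. They compare it with two plug-in permutation tests, whose errors go in opposite directions. The split-sample test rejects too often. The cross-fitted test, which they introduce as a heuristic, rejects too rarely. A conservative test is still valid, so this raises a question. *Is the cross-fitted permutation test always conservative, and if not, how large can its size be?*

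It is known that estimated residuals change the null distribution of an independence statistic. Sen and Sen (2014) derive the limit of HSIC in linear models. Neumeyer (2009) and Hlávka et al. (2011) treat kernel smoothers, and Davis et al. (2018) treat autoregressions. Chung and Olivares (2021) show that an estimated shift can invalidate a two-sample permutation test. It is also classical that substituting an efficient estimator shrinks the null covariance (Durbin, 1973; Pierce, 1982), which accounts for conservativeness under Gaussian noise. Our limit theorem belongs to this line of work. We are not aware of earlier results that identify the worst-case size, or the noise laws and kernels for which the size is controlled.

Our starting point is that cross-fitting makes exactly two changes to the Gaussian limit. It deletes the coordinate along the noise, and it inflates the coordinate along the nonlinear part of the location score. The permutation test therefore acts as a test for this inflation, and the Neyman–Pearson lemma identifies the worst kernel.

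**Contributions.** We obtain the exact worst-case size of both plug-in tests, for every level and every noise law with finite variance (Theorem 2). For a fixed residual kernel, we show that the sign of one trace decides whether the size is $O(\sqrt\alpha)$ or can approach one (Theorem 3). The proof uses a tail comparison for Gaussian quadratic forms (Lemma 4). We deduce sharp thresholds for translation-invariant kernels (Theorem 4) and Gaussian kernels (Theorem 5). Finally, we repair the permutation test without a vector-valued nuisance regression (Theorem 6).

**Outline.** Section 2 defines the tests, Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Problem Setup

We observe i.i.d. copies of $(W,Y)$, with $Y$ real, and set $X=\pi(W)$ for a measurable map $\pi$. Write $m(w)=\mathbb E[Y\mid W=w]$, $\epsilon=Y-m(W)$ and $\sigma^2=\mathbb E\epsilon^2\in(0,\infty)$. Unless stated otherwise, we work under
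$$H_0:\ \epsilon\perp W.$$
For $X=W$ this is the additive noise null. When $X$ is a treatment label and $W$ contains further covariates, it covers the null simulated by Wornbard et al. (2026). Let $r\in\{1,2,\dots,\infty\}$ be the dimension of the space of centered square-integrable functions of $X$. Thus $r=1$ for two groups and $r=\infty$ for continuous $X$.

**Assumption 1 (Kernels).** The kernels $k$ on $\mathcal X$ and $l$ on $\mathbb R$ are bounded and measurable, with separable RKHSs and feature maps $\varphi_k$ and $\varphi$. The map $\varphi$ is twice continuously differentiable, with bounded first and second derivatives. Neither $\varphi_k(X)$ nor $\varphi(\epsilon)$ is almost surely constant.

All kernels $k,l$ below satisfy Assumption 1. For Hilbert-space vectors $z_1,\dots,z_n$, define
$$H_n(z)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\varphi_k(X_i)-\frac1n\sum_{j=1}^n\varphi_k(X_j)\Big)\otimes z_i .$$
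The *permutation test based on $z$* rejects when $\|H_n(z)\|^2$ exceeds the $(1-\alpha)$-quantile of its values over all permutations of the $z_i$. The plug-in tests use $z_i=\varphi(\widehat\epsilon_i)$, where $\widehat\epsilon_i=Y_i-\widehat m(W_i)$.

- The *cross-fitted* test divides the data into a fixed number of equal folds. Each residual uses a regression trained on the other folds.
- The *split-sample* test trains on $N$ further observations, with $n/N\to\gamma\in(0,\infty)$.

Put $A(w)=\varphi_k(\pi(w))-\mathbb E\varphi_k(X)$ and $A_i=A(W_i)$.

**Requirement 1 (First stage).** When the learner is trained on $N$ observations, its error $\delta=\widehat m-m$ satisfies:

- (A) $\|\delta\|_{L^2(P_W)}=o_p(N^{-1/4})$;
- (B) $\int A\,\delta\,dP_W=N^{-1}\sum_{i=1}^NA_i\epsilon_i+o_p(N^{-1/2})$, where the sum runs over the training sample.

Part (B) is a plug-in property in the sense of Bickel and Ritov (2003). It excludes the case in which smoothing bias alone ruins the test. It holds for kernel ridge regression without undersmoothing.

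**Proposition 1 (Kernel ridge regression).** Let $q$ be a bounded measurable kernel on $\mathcal W$ with separable RKHS $\mathcal H_q$. Put $\Sigma=\mathbb E[\varphi_q(W)\otimes\varphi_q(W)]$ and $\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. Suppose that $\mathcal H_q$ contains $m$ and the constants, and that $f\mapsto f\circ\pi$ is bounded from $\mathcal H_k$ to $\mathcal H_q$. If
$$\lambda=o(N^{-1/2}),\qquad N\lambda\to\infty,\qquad \mathcal N(\lambda)=O(N\lambda),$$
then kernel ridge regression with penalty $\lambda$ satisfies Requirement 1.

For example, let $X=W$ have a bounded density on $[0,1]^d$. The proposition covers any Gaussian $k$, a Sobolev kernel $q$ of order $s>d/2$ with $m\in\mathcal H_q$, and the rate-optimal $\lambda=N^{-2s/(2s+d)}$. With finitely many groups, the condition on $k$ holds for every $k$ once $\mathcal H_q$ contains the group indicators.

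## 3 Size of the Permutation Test

Define
$$\Gamma=\operatorname{Cov}\varphi_k(X),\quad C=\operatorname{Cov}\varphi(\epsilon),\quad v=\mathbb E\varphi'(\epsilon),\quad b=\sigma^{-2}\mathbb E[\epsilon\varphi(\epsilon)],$$
$$C_{\rm cf}=\operatorname{Cov}\{\varphi(\epsilon)-\epsilon v\},\qquad C_{\rm sp}=C+\gamma\sigma^2\,v\otimes v .$$
For a positive trace-class operator $S$, let $Q(S)$ be the squared norm of a centered Gaussian vector with covariance $\Gamma\otimes S$. Let $t_\alpha$ be the upper $\alpha$-quantile of $Q(C)$.

**Theorem 1 (Limiting size).** Under Requirement 1, the rejection probabilities of the cross-fitted and split-sample tests converge to
$$s_{\rm cf}(\alpha)=\mathbb P\{Q(C_{\rm cf})>t_\alpha\},\qquad s_{\rm sp}(\alpha)=\mathbb P\{Q(C_{\rm sp})>t_\alpha\}.$$
In particular, $s_{\rm sp}(\alpha)>\alpha$ whenever $v\ne0$.

**Intuition about the direction of the error.** Put $C_\perp=\operatorname{Cov}\{\varphi(\epsilon)-\epsilon b\}$. Since $\varphi(\epsilon)-\epsilon b$ is uncorrelated with $\epsilon$,
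$$C=C_\perp+\sigma^2\,b\otimes b,\qquad C_{\rm cf}=C_\perp+\sigma^2(v-b)\otimes(v-b).\tag{1}$$
Sample splitting only adds variance, whereas cross-fitting exchanges one rank-one term for another. For Gaussian noise, Stein's identity gives $v=b$, so nothing is added. Every null model simulated by Wornbard et al. (2026) has Gaussian noise.

### 3.1 The worst case over all kernels

Let $I=\int f'^2/f$ if $\epsilon$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. Put $J=\sigma^2I$. Then $J\ge1$, with equality only for Gaussian noise. Let $\chi^2_{r,\alpha}$ be the upper $\alpha$-quantile of $\chi^2_r$, and define
$$\beta_r(\alpha,J)=\mathbb P(J\chi_r^2>\chi^2_{r,\alpha}).$$
Infinite arguments are understood as limits. Thus $\beta_r(\alpha,\infty)=1$, $\beta_\infty(\alpha,1)=\alpha$, and $\beta_\infty(\alpha,J)=1$ for $J>1$.

**Theorem 2 (Exact worst-case size).** For every noise law and every $\alpha\in(0,1)$,
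$$\sup_{k,l}s_{\rm cf}(\alpha)=\beta_r(\alpha,J),\qquad \sup_{k,l}s_{\rm sp}(\alpha)=\beta_r(\alpha,1+\gamma J).$$
If $\mathcal X$ is finite or Euclidean, the suprema are the same over characteristic kernels. In particular, the cross-fitted test is asymptotically valid for all kernels if and only if the noise is Gaussian.

**Remark 1 (Other losses).** Suppose $I<\infty$ and Requirement 1(B) holds with $\zeta(\epsilon_i)$ in place of $\epsilon_i$, where $\zeta$ is centered and square-integrable with $-\int\zeta f'=1$. The same proof, with $\zeta(\epsilon)$ in place of $\epsilon$, gives the formulas with $J=I\,\mathbb E\zeta(\epsilon)^2$. This is the inverse efficiency of the learner. So efficiency is necessary, as well as sufficient, for the cross-fitted test to be valid with every kernel.

### 3.2 A fixed residual kernel

We now fix $l$ and vary only $k$. The deciding quantity is
$$\Delta=\operatorname{tr}C_{\rm cf}-\operatorname{tr}C=\sigma^2\big(\|v-b\|^2-\|b\|^2\big).\tag{2}$$
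From here on, $c$ denotes the absolute constant of Lemma 4.

**Theorem 3 (Trace dichotomy).**

- (A) Along any sequence of kernels $k$ with $(\operatorname{tr}\Gamma)^2/\operatorname{tr}\Gamma^2\to\infty$, the size $s_{\rm cf}(\alpha)$ tends to $1$ if $\Delta>0$ and to $0$ if $\Delta<0$, for every $\alpha\in(0,1)$. For atomless Euclidean $X$, Gaussian kernels with bandwidth tending to zero form such a sequence.
- (B) If $\Delta\le0$, then $s_{\rm cf}(\alpha)\le\sqrt{c\alpha}$ for every $k$ and $\alpha$. The exponent $1/2$ cannot be improved in general.

So when $\Delta\le0$, one universal transformation makes the permutation $p$-value asymptotically valid. When $\Delta>0$ and $r=\infty$, no reduction of the nominal level works for all $k$.

### 3.3 Translation-invariant and Gaussian kernels

The extremal kernels in Theorem 2 are built from the score of the noise. Kernels used in practice are usually translation-invariant:
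$$l(u,u')=\int_{[0,\infty)}\cos\{t(u-u')\}\,\Lambda(dt),$$
where $\Lambda$ is a finite measure with a finite fourth moment. For this class the relevant feature of the noise is
$$M(t)=|\mathbb Ee^{it\epsilon}|^2\,e^{\sigma^2t^2/2}.$$

**Theorem 4 (The half-Gaussian threshold).**

- (A) If $M$ is nonincreasing on $[0,\infty)$, then $\Delta\le0$ for every translation-invariant $l$. Otherwise $\Delta>0$ for some characteristic translation-invariant $l$, and for that kernel $\sup_ks_{\rm cf}(\alpha)=1$ when $r=\infty$.
- (B) Let $\epsilon=\sqrt V Z$, with $Z$ standard normal and independent of $V\ge0$. Then $M$ is nonincreasing if and only if
$$V\ge\sigma^2/2\quad\text{almost surely}.\tag{3}$$
If (3) holds, then for every $k$ and every translation-invariant $l$, we have $s_{\rm cf}(\alpha)\le c\alpha$ for all $\alpha$, and $s_{\rm cf}(\alpha)\le\alpha$ for all sufficiently small $\alpha$. If (3) fails, some translation-invariant $l$ has $s_{\rm cf}(\alpha)>\alpha$ for every $k$ and every $\alpha$.

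Under (3), the noise has an independent Gaussian summand that carries half of its variance. For general noise, monotonicity of $M$ forces $|\mathbb Ee^{it\epsilon}|\le e^{-\sigma^2t^2/4}$, so the density extends to an entire function. Laplace, logistic, Student, gamma and all bounded noise laws therefore fail the condition.

A wide Gaussian kernel tolerates many of these laws. Let $R(h)=\int_0^\infty e^{-hy-y^2/2}dy$ be the Mills ratio.

**Theorem 5 (Sharp bandwidth for log-concave noise).** The equation $h(2+h^2)R(h)=1+h^2$ has a unique positive root $h_*\approx1.16$. Let $l(u,u')=e^{-(u-u')^2/(2h^2)}$. If $h\ge h_*\sigma$, then $\Delta\le0$ for every log-concave noise law with variance $\sigma^2$. If $h<h_*\sigma$, then $\Delta>0$ for centered exponential noise with that variance.

### 3.4 A calibrated permutation test

Using cross-fitted residuals, put
$$\bar v=\frac1n\sum_{i=1}^n\varphi'(\widehat\epsilon_i),\qquad \widetilde z_i=\varphi(\widehat\epsilon_i)-\widehat\epsilon_i\bar v .$$
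This is the one-step correction of Wornbard et al. (2026), with their vector-valued regression replaced by an average. They note that its target is constant under the additive noise null. The Gram matrix of the $\widetilde z_i$ is a rank-two update of the usual one:
$$\langle\widetilde z_i,\widetilde z_j\rangle=l(\widehat\epsilon_i,\widehat\epsilon_j)-\widehat\epsilon_i\langle\bar v,\varphi(\widehat\epsilon_j)\rangle-\widehat\epsilon_j\langle\bar v,\varphi(\widehat\epsilon_i)\rangle+\widehat\epsilon_i\widehat\epsilon_j\|\bar v\|^2 .$$

**Theorem 6 (Exact asymptotic level).** Under $H_0$ and Requirement 1(A) alone, if $C_{\rm cf}\neq0$, the permutation test based on $\widetilde z$ has limiting size $\alpha$. Its power tends to one under any fixed alternative with $\mathrm{HSIC}(X,\epsilon)>0$ for which the learner is $L^2$-consistent.

Under $H_0$, the statistic has the same linear expansion and limiting critical value as the cross-fitted one-step statistic. Whenever the one-step test's assumptions also hold, the two tests therefore have the same limiting power against contiguous alternatives.

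## 4 Examples

All numbers below are evaluations of closed-form expressions.

**Worst-case sizes.** Theorem 2 gives the following values for the cross-fitted test at nominal level $5\%$. With three groups, the formula is simply $\alpha^{1/J}$.

| Noise | $J$ | Two groups | Three groups | Continuous $X$ |
|---|---|---|---|---|
| Gaussian | $1$ | 0.050 | 0.050 | 0.050 |
| Logistic | $\pi^2/9$ | 0.061 | 0.065 | 1 |
| Student $t_5$ | $5/4$ | 0.080 | 0.091 | 1 |
| Laplace, Student $t_3$ | $2$ | 0.166 | 0.224 | 1 |
| Uniform, exponential | $\infty$ | 1 | 1 | 1 |

**The median heuristic.** Let $l$ be Gaussian, with $h$ equal to the population median of $|\epsilon-\epsilon'|$ for an independent copy $\epsilon'$. The mean of the true null limit, divided by the mean of the permutation limit, is $1+\Delta/\operatorname{tr}C$. By (6) and (7) below, this ratio is about $0.56$ for Gaussian noise and about $1.31$ for centered exponential noise. The default bandwidth thus lies on opposite sides of the dichotomy for these two laws.

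**Contaminated normal noise.** For $(1-p)N(0,1)+pN(0,9)$ with $p<1$, condition (3) reads $p\le1/8$. With continuous $X$, the worst-case size over translation-invariant $l$ is $O(\alpha)$ up to $12.5\%$ contamination, and one beyond it.

## 5 Discussion

Under Requirement 1 and the null, cross-fitting already gives the plug-in statistic the one-step expansion. The remaining error lies in the permutation calibration. Its direction depends on the noise law, and Gaussian noise is the only law for which it is harmless with every kernel. Simulation studies of residual tests should therefore include skewed or heavy-tailed noise.

Our results concern scalar responses and kernels that are fixed as $n\to\infty$. They do not cover noise whose law varies with additional covariates under the null. The constant $c$ is not optimized, so the bounds involving it describe small levels and give no useful number at $5\%$. We do not know whether (3) implies $s_{\rm cf}(\alpha)\le\alpha$ at every level.

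## References

- Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.
- Chung, E. and Olivares, M. (2021). Permutation test for heterogeneous treatment effects with a nuisance parameter. *J. Econometrics* 225.
- Davis, R. A., Matsui, M., Mikosch, T. and Wan, P. (2018). Applications of distance correlation to time series. *Bernoulli* 24.
- Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. *Ann. Statist.* 1.
- Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Sharp comparison of moments and the log-concave moment problem. *Adv. Math.* 334.
- Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
- Gretton, A., Fukumizu, K., Teo, C., Song, L., Schölkopf, B. and Smola, A. (2007). A kernel statistical test of independence. *NeurIPS*.
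- Hlávka, Z., Hušková, M. and Meintanis, S. G. (2011). Tests for independence in non-parametric heteroscedastic regression models. *J. Multivariate Anal.* 102.
- Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22.
- Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd ed. Wiley.
- Neumeyer, N. (2009). Testing independence in nonparametric regression. *J. Multivariate Anal.* 100.
- Peters, J., Mooij, J., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Ann. Statist.* 10.
- Sen, A. and Sen, B. (2014). Testing independence and goodness-of-fit in linear models. *Biometrika* 101.
- Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.
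- Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6.
- Zolotarev, V. M. (1961). Concerning a certain probability problem. *Theory Probab. Appl.* 6.

## A Guide to appendix

Appendix B proves Proposition 1 and Theorems 1 and 6. Appendix C establishes the tail comparison for Gaussian quadratic forms. Appendix D proves Theorems 2–5. Throughout, $Z_j$ and $Z_{ij}$ are independent standard normal variables.

## B Asymptotics of the tests

**Proof of Proposition 1.** Let $P_N$ be the empirical law, $\widehat\Sigma$ the empirical version of $\Sigma$, and $\Sigma_\lambda=\Sigma+\lambda$. The normal equation is
$$(\widehat\Sigma+\lambda)\delta=P_N[\epsilon\varphi_q]-\lambda m.\tag{4}$$
By Fischer and Steinwart (2020, Lemma 17), for $\tau\ge1$ we have $\|\Sigma_\lambda^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|\le2/3$ with probability at least $1-2e^{-\tau}$, provided that
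$$N\lambda\ge8\tau\sup_wq(w,w)\,\log\{2e\mathcal N(\lambda)(1+\lambda/\|\Sigma\|)\}.$$
Our conditions allow $\tau\to\infty$. On this event,
$$\|\Sigma_\lambda^{1/2}\delta\|\le3\|\Sigma_\lambda^{-1/2}P_N[\epsilon\varphi_q]\|+3\sqrt\lambda\|m\|_{\mathcal H_q}=O_p(\sqrt\lambda),$$
because the first norm on the right has second moment $\sigma^2\mathcal N(\lambda)/N$. This gives (A), and also $\|\widehat m\|_{\mathcal H_q}=O_p(1)$.

For $f$ in the unit ball of $\mathcal H_k$, the functions $\langle f,A(\cdot)\rangle$ are bounded in $\mathcal H_q$. Pairing (4) with them gives $P_N[A\delta]=P_N[A\epsilon]+O_p(\lambda)$. Moreover,
$$\|(P_N-P)[A\delta]\|\le\|(P_N-P)[A\otimes\Sigma_\lambda^{-1/2}\varphi_q]\|_{\rm HS}\,\|\Sigma_\lambda^{1/2}\delta\|=O_p(\lambda),$$
since the Hilbert–Schmidt norm has second moment $O(\mathcal N(\lambda)/N)$. As $\lambda=o(N^{-1/2})$, (B) follows. ∎

Let $B_n$ denote $\int A\delta\,dP_W$, averaged over the folds in the cross-fitted case.

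**Lemma 1 (Expansion).** Let $g$ map $\mathbb R$ into a separable Hilbert space and have bounded first and second derivatives. Under Requirement 1(A), we have $n^{-1}\sum_i(\widehat\epsilon_i-\epsilon_i)^2=o_p(n^{-1/2})$ and
$$H_n(g(\widehat\epsilon))=\frac1{\sqrt n}\sum_iA_i\otimes\{g(\epsilon_i)-\mathbb Eg(\epsilon)\}-\sqrt n\,B_n\otimes\mathbb Eg'(\epsilon)+o_p(1).$$

*Proof.* Work on one fold, conditionally on its training data. The first claim is Markov's inequality.

Since $H_n$ is unchanged by adding a constant to $g$, assume $\mathbb Eg(\epsilon)=0$. Replacing the empirical centering of $\varphi_k$ by its mean then costs $(n^{-1/2}\sum A_i)\otimes n^{-1}\sum g(\widehat\epsilon_i)=o_p(1)$.

The terms $A_i\otimes\{g(\epsilon_i-\delta(W_i))-g(\epsilon_i)\}$ are conditionally i.i.d., with second moment $O(\|\delta\|_2^2)$. Their centered sum is therefore $o_p(\sqrt n)$. By Taylor's theorem and $H_0$, their mean is $-\int A\delta\,dP_W\otimes\mathbb Eg'(\epsilon)+O(\|\delta\|_2^2)$, and this remainder is $o_p(n^{-1/2})$. Summing over the folds finishes the proof. ∎

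**Lemma 2 (Permutation limit).** Suppose $n^{-1}\sum_i\|z_i-g(\epsilon_i)\|^2=o_p(1)$, where $\mathbb E\|g(\epsilon)\|^2<\infty$ and $S=\operatorname{Cov}g(\epsilon)\ne0$. Then the permutation critical value converges in probability to the upper $\alpha$-quantile of $Q(S)$.

*Proof.* The empirical covariances $\Gamma_n$ of the $\varphi_k(X_i)$ and $S_n$ of the $z_i$ converge in probability to $\Gamma$ and $S$ in trace norm. Also $\max_i\|z_i\|=o_p(\sqrt n)$. Passing to subsequences, we may assume that these limits hold almost surely, and condition on the data.

Under a uniform permutation $\varpi$, the vector $H_n$ has mean zero and covariance $\frac n{n-1}\Gamma_n\otimes S_n$. Convergence in trace norm gives tightness.

Each linear functional of $H_n$ has the form $n^{-1/2}\sum_id_{i\varpi(i)}$, with $d$ doubly centered and $\max d_{ij}^2=o(n)$. Hoeffding (1951, Theorem 3) shows that such a sum is asymptotically normal if $\max d_{ij}^2=o(n^{-1}\sum d_{ij}^2)$. This holds whenever the limiting variance is positive, and otherwise the functional tends to zero.

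Hence the permutation law of $\|H_n\|^2$ converges to that of $Q(S)$. Its distribution function is continuous and strictly increasing on $(0,\infty)$, so the quantiles converge. ∎

**Proof of Theorem 1.** Take $g=\varphi$. By Lemma 2, the critical value tends to $t_\alpha$.

With cross-fitting, each observation belongs to the same number of training sets. Requirement 1(B) thus gives $B_n=n^{-1}\sum A_i\epsilon_i+o_p(n^{-1/2})$, and Lemma 1 yields
$$H_n=\frac1{\sqrt n}\sum_iA_i\otimes\{\varphi(\epsilon_i)-\mathbb E\varphi(\epsilon)-\epsilon_iv\}+o_p(1).\tag{5}$$
By $H_0$ and the central limit theorem, the limit is Gaussian with covariance $\Gamma\otimes C_{\rm cf}$.

With sample splitting, $\sqrt nB_n$ is independent of the test sample and asymptotically $N(0,\gamma\sigma^2\Gamma)$. The limit covariance is then $\Gamma\otimes C_{\rm sp}$. The strict inequality follows from the monotonicity fact at the start of Appendix C. ∎

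**Proof of Theorem 6.** Put $g(u)=\varphi(u)-uv$. Then $\mathbb Eg'(\epsilon)=0$, so by Lemma 1, $H_n(g(\widehat\epsilon))$ has the expansion (5). Moreover,
$$H_n(\widetilde z)=H_n(g(\widehat\epsilon))-H_n(\widehat\epsilon)\otimes(\bar v-v).$$
Lemma 1, applied to the identity map, gives $H_n(\widehat\epsilon)=o_p(n^{1/4})$. Since $\varphi'$ is bounded and Lipschitz, $\bar v-v=o_p(n^{-1/4})$. Thus $\|H_n(\widetilde z)\|^2$ converges in law to $Q(C_{\rm cf})$. Lemma 2, with this $g$, gives the matching critical value.

Under the alternative, $\mathbb E[A(W)\epsilon]=0$ still holds and $\bar v$ is bounded. Consistency of the learner then gives $n^{-1}\|H_n(\widetilde z)\|^2\to\mathrm{HSIC}(X,\epsilon)>0$ in probability. The permutation mean $\frac n{n-1}\operatorname{tr}\Gamma_n\operatorname{tr}S_n$ is $O_p(1)$. By Markov's inequality, so is the critical value. ∎

## C Gaussian quadratic forms

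A *form* is a variable $Q=\sum_ja_jZ_j^2$ with $a_1\ge a_2\ge\dots\ge0$ and $0<\sum a_j<\infty$. Its $p$th cumulant is $2^{p-1}(p-1)!\sum_ja_j^p$. For $Q(S)$, the last sum equals $\operatorname{tr}\Gamma^p\operatorname{tr}S^p$.

We use the following monotonicity fact. If $S\preceq S_1$, then $\mathbb P\{Q(S)>t\}\le\mathbb P\{Q(S_1)>t\}$ for $t>0$, with strict inequality if $S\ne S_1$. Indeed, the min–max principle orders the eigenvalues, and both forms can be built from the same normal variables.

**Lemma 3.** Let $\xi$ be a form standardized to have mean zero and variance one. Uniformly over all forms and all $u\ge0$,
$$\mathbb E[e^{-u\xi}\mathbf 1\{\xi>0\}]\asymp\frac1{1+u}.$$

*Proof.* It suffices to bound the density of $\xi$ below on $[0,1/32]$ and above on $[0,\infty)$. Forms are self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978).

*Lower bound.* Since $\mathbb E\xi^4\le15$, Hölder's inequality gives $\mathbb E\xi_+=\mathbb E\xi_-\ge1/8$. The ranges $(0,1/32]$ and $(32,\infty)$ each contribute at most $1/32$ to $\mathbb E\xi_+$. So the density is at least $2^{-13}$ somewhere in $(1/32,32]$. The same holds on the negative side, and unimodality extends the bound to $[-1/32,1/32]$.

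*Upper bound.* Normalize $2\sum a_j^2=1$, and let $\eta$ be a small absolute constant. There are three cases.

1. If $a_2\ge\eta$, the density of $a_1Z_1^2+a_2Z_2^2$ is at most $1/(2\eta)$, and hence so is that of $\xi$.
2. If $a_2<\eta$ and $\sum_{j\ge2}a_j^2\ge4\eta^2$, concavity of the logarithm bounds the modulus of the characteristic function by $\prod_{j\ge2}(1+4a_j^2t^2)^{-1/4}\le(1+4\eta^2t^2)^{-1}$. The density is then at most $1/(4\eta)$.
3. If $\sum_{j\ge2}a_j^2<4\eta^2$, then $\xi$ is within $O(\eta)$ of $(Z_1^2-1)/\sqrt2$ in $L^2$. For small $\eta$ it therefore gives more mass to $[-0.6,-0.5]$ than to $[-0.2,-0.1]$. By unimodality its density is nonincreasing on $[-0.1,\infty)$, and so is at most $10$ on $[0,\infty)$. ∎

**Lemma 4 (From cumulants to tails).** There is an absolute constant $c$ with the following property. If every cumulant of a form $Q_1$ is at most the corresponding cumulant of a form $Q$, then
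$$\mathbb P(Q_1>x)\le c\,\mathbb P(Q>x)\quad\text{for all }x.$$
If also $\mathbb EQ_1<\mathbb EQ$, then $\mathbb P(Q_1>x)\le\mathbb P(Q>x)$ for all large $x$.

*Proof.* Let $G$ and $G_1$ be the cumulant generating functions. On $[0,1/(2a_1))$, the difference $G-G_1$ is a power series with nonnegative coefficients.

For $x\le\mathbb EQ$, Lemma 3 with $u=0$ bounds $\mathbb P(Q>x)$ below, so assume $x>\mathbb EQ$. Choose $\theta$ and $\theta_1$ with $G'(\theta)=x=G_1'(\theta_1)$. Then $0<\theta\le\theta_1$. Put
$$s^2=G''(\theta),\quad s_1^2=G_1''(\theta_1),\quad\rho=\theta x-G(\theta),\quad\rho_1=\theta_1x-G_1(\theta_1).$$
Exponential tilting by $\theta$ turns $Q$ into the form with weights $\tilde a_j=a_j/(1-2\theta a_j)$, which has mean $x$ and variance $s^2$. Lemma 3 therefore gives $\mathbb P(Q>x)\asymp e^{-\rho}/(1+\theta s)$, and likewise for $Q_1$. Hence
$$\frac{\mathbb P(Q_1>x)}{\mathbb P(Q>x)}\asymp e^{-(\rho_1-\rho)}\frac{1+\theta s}{1+\theta_1s_1}.$$
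We have $\rho_1\ge\theta x-G_1(\theta)\ge\rho$. The ratio is thus bounded if $\theta s\le1$ or $s^2\le12s_1^2$.

Suppose neither holds. For $t\in[\theta-1/s,\theta]$, the bound $2\tilde a_j\le\sqrt2s$ gives
$$G''(t)=\sum_j\frac{2\tilde a_j^2}{\{1+2(\theta-t)\tilde a_j\}^2}\ge\frac{s^2}6,\qquad G_1''(t)\le s_1^2\le\frac{s^2}{12}.$$
Since $G'\ge G_1'$ at $\theta-1/s$, integration yields $x-G_1'(\theta)\ge s/12$. On $[\theta,\theta_1]$, the function $x-G_1'$ decreases to zero at a rate of at most $s_1^2$. Therefore
$$\rho_1-\rho\ge\int_\theta^{\theta_1}(x-G_1'(t))\,dt\ge\frac{s^2}{288s_1^2}.$$
The ratio is then at most a constant times $(s/s_1)e^{-s^2/(288s_1^2)}$, which is bounded.

For the last claim we use Zolotarev (1961). If the largest weight $a_1$ has multiplicity $p$, then as $x\to\infty$,
$$\mathbb P(Q>x)\sim\kappa\,\mathbb P(a_1\chi^2_p>x),\qquad\kappa=\prod_{j>p}(1-a_j/a_1)^{-1/2}=\lim_{t\uparrow1/(2a_1)}(1-2ta_1)^{p/2}e^{G(t)}.$$
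Now $G_1(t)\le G(t)-t(\mathbb EQ-\mathbb EQ_1)$. So the triple $(a_1,p,\kappa)$ of $Q_1$ is strictly smaller in lexicographic order than that of $Q$. The ratio of the tails therefore has a limit below one. ∎

## D Worst-case sizes and thresholds

### D.1 Proof of Theorem 2

*Upper bound.* There is nothing to prove if $J=\infty$. Otherwise let $\psi=-f'/f$. Integration by parts gives $\mathbb E\psi(\epsilon)=0$, $\mathbb E[\epsilon\psi(\epsilon)]=1$ and $v=\mathbb E[\varphi(\epsilon)\psi(\epsilon)]$. We can therefore choose an orthonormal basis $e_0,e_1,\dots$ of the centered functions in $L^2(f)$ with
$$e_0(u)=u/\sigma,\qquad\sigma\psi=e_0+\sqrt{J-1}\,e_1.$$
Put $\varphi_j=\mathbb E[\varphi(\epsilon)e_j(\epsilon)]$. Then $C=\sum_j\varphi_j\otimes\varphi_j$, $\sigma b=\varphi_0$ and $\sigma(v-b)=\sqrt{J-1}\,\varphi_1$. By (1),
$$C_{\rm cf}=J\,\varphi_1\otimes\varphi_1+\sum_{j\ge2}\varphi_j\otimes\varphi_j\ \preceq\ C^+:=C+(J-1)\,\varphi_1\otimes\varphi_1.$$
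If $J=1$, monotonicity gives $s_{\rm cf}(\alpha)\le\alpha$. If $J>1$ and $r=\infty$, the bound is trivial.

In the remaining case, $\Gamma$ has rank at most $r$, with eigenvalues $\mu_1,\dots,\mu_r\ge0$. Consider the event
$$\sum_{i=1}^r\mu_i\Big\|\sum_jZ_{ij}\varphi_j\Big\|^2>t_\alpha .$$
It has probability $\alpha$ when all the $Z_{ij}$ are standard. It has probability $\mathbb P\{Q(C^+)>t_\alpha\}\ge s_{\rm cf}(\alpha)$ when $Z_{11},\dots,Z_{r1}$ instead have variance $J$. The likelihood ratio between these two laws is increasing in $\sum_iZ_{i1}^2$. By the Neyman–Pearson lemma, the second probability is at most $\beta_r(\alpha,J)$.

For the split test, choose a basis with $e_1=\sigma\psi/\sqrt J$ instead. Then $C_{\rm sp}=C+\gamma J\,\varphi_1\otimes\varphi_1$, and the same argument applies.

*Lower bound.* For finite $r'\le r$, take $k(x,x')=\sum_{i\le r'}u_i(x)u_i(x')$, with the $u_i$ bounded, centered and orthonormal in $L^2(P_X)$. Take $l(u,u')=g(u)g(u')$ with $g\in C_c^\infty$. The size is then $\mathbb P(\varrho\chi^2_{r'}>\chi^2_{r',\alpha})$, where for the two tests
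$$\varrho_{\rm cf}=\frac{\operatorname{Var}\{g(\epsilon)-\epsilon\,\mathbb Eg'(\epsilon)\}}{\operatorname{Var}g(\epsilon)},\qquad\varrho_{\rm sp}=1+\frac{\gamma\sigma^2\{\mathbb Eg'(\epsilon)\}^2}{\operatorname{Var}g(\epsilon)}.$$
If $J<\infty$, let $g$ tend in $L^2(f)$ to the relevant $e_1$. Then $\varrho_{\rm cf}\to J$ and $\varrho_{\rm sp}\to1+\gamma J$, respectively.

If $J=\infty$, use the identity $I=\sup_{g\in C_c^1}\{\mathbb Eg'(\epsilon)\}^2/\mathbb Eg(\epsilon)^2$, which holds for every law (Huber and Ronchetti, 2009, Theorem 4.2). After mollifying $g$, and perturbing it if its variance is zero, both ratios can be made arbitrarily large.

Letting $r'$ increase to $r$ proves the formulas. Finally, adding small multiples of Gaussian or discrete kernels makes $k$ and $l$ characteristic. It changes all covariances by arbitrarily little in trace norm, so the suprema are unchanged. ∎

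### D.2 Proof of Theorem 3

(A) The variable $Q(S)/\operatorname{tr}\Gamma$ has mean $\operatorname{tr}S$ and variance $2\operatorname{tr}S^2\operatorname{tr}\Gamma^2/(\operatorname{tr}\Gamma)^2\to0$. Hence $t_\alpha/\operatorname{tr}\Gamma\to\operatorname{tr}C$, while $Q(C_{\rm cf})/\operatorname{tr}\Gamma\to\operatorname{tr}C+\Delta$ in probability. For shrinking Gaussian kernels and atomless $X$, we have $\operatorname{tr}\Gamma=1-\mathbb Ek(X,X')\to1$ and $\operatorname{tr}\Gamma^2\le\mathbb Ek(X,X')^2\to0$.

(B) By (2), $\|v-b\|\le\|b\|$. For every integer $p\ge1$, (1) gives
$$2^{1-p}\operatorname{tr}C_{\rm cf}^p\le\operatorname{tr}C_\perp^p+(\sigma\|v-b\|)^{2p}\le\operatorname{tr}C_\perp^p+(\sigma\|b\|)^{2p}\le\operatorname{tr}C^p .$$
The first inequality is convexity of $S\mapsto\operatorname{tr}S^p$. The last holds because every mixed term in the expansion of $\operatorname{tr}(C_\perp+\sigma^2b\otimes b)^p$ is a product of nonnegative numbers $\sigma^2\langle b,C_\perp^jb\rangle$.

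If $C_{\rm cf}=0$ there is nothing to prove. Otherwise let $Q_1$ be the average of two independent copies of $Q(C_{\rm cf})$. The display shows that its cumulants are at most those of $Q(C)$. By Lemma 4,
$$s_{\rm cf}(\alpha)^2\le\mathbb P(Q_1>t_\alpha)\le c\alpha .$$

For sharpness, take $r=1$ and Laplace noise, so that $J=2$. Let $\varphi$ be a smooth, compactly supported approximation of $((1+\eta)e_0,e_1)$ in $L^2(f)$. Then $\Delta<0$ if the approximation is close enough. As $\eta\to0$, we get $C\to\operatorname{diag}(1,1)$ and $C_{\rm cf}\to\operatorname{diag}(0,2)$. The size tends to $\mathbb P\{\chi_1^2>\log(1/\alpha)\}$, which is $\alpha^{1/2+o(1)}$ as $\alpha\to0$. ∎

### D.3 Proof of Theorem 4

Use the feature map $u\mapsto(\cos tu,\sin tu)\in L^2(\Lambda)^2$. The relevant spectra do not depend on the choice of feature map.

(A) Write $\phi(t)=\mathbb Ee^{it\epsilon}$. In complex notation, $v(t)=it\phi(t)$ and $\sigma^2b(t)=-i\phi'(t)$. Substituting into (2),
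$$\Delta=\int\big\{\sigma^2t^2|\phi|^2+t(|\phi|^2)'\big\}\,\Lambda(dt)=\int te^{-\sigma^2t^2/2}M'(t)\,\Lambda(dt).$$
This is nonpositive if $M$ is nonincreasing. Otherwise $M'(t_0)>0$ for some $t_0>0$, and $l(u,u')=\cos\{t_0(u-u')\}$ has $\Delta>0$. Adding a small multiple of a Gaussian kernel makes $l$ characteristic and keeps $\Delta>0$. Theorem 3(A), applied to the kernels $k$ of Appendix D.1, gives supremum one when $r=\infty$.

(B) Here $\mathbb EV=\sigma^2$ and $M(t)^{1/2}=\mathbb Ee^{-(V-\sigma^2/2)t^2/2}$. This is nonincreasing under (3), and tends to infinity otherwise.

The noise is symmetric. So $C$ and $C_{\rm cf}$ are block diagonal with respect to the cosine and sine coordinates, and their cosine blocks agree. If (3) fails, take the single-frequency kernel above. Its sine block is a scalar, which increases by $\Delta>0$. Strict monotonicity then gives $s_{\rm cf}(\alpha)>\alpha$ for every $k$ and $\alpha$.

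Now assume (3), and put $E_t=e^{-Vt^2/2}$. On the sine block, for $s,t\ge0$,
$$C(s,t)=\mathbb E[E_sE_t\sinh(Vst)],\qquad v(t)=t\,\mathbb EE_t,\qquad b(t)=t\,\sigma^{-2}\mathbb E[VE_t].$$
Since $\sinh x\ge x$ for $x\ge0$,
$$C_\perp(s,t)\ge st\big\{\mathbb E[VE_sE_t]-\sigma^{-2}\mathbb E[VE_s]\,\mathbb E[VE_t]\big\}\ge0 .$$
The last step holds because $E_s$ and $E_t$ are decreasing in $V$, and so have nonnegative covariance under the probability measure $\sigma^{-2}V\,d\mathbb P$.

Condition (3) and $\mathbb EV=\sigma^2$ give $0<v(t)<2b(t)$ for $t>0$. Equivalently, $|v(t)-b(t)|<b(t)$. By (1),
$$|C_{\rm cf}(s,t)|\le C_\perp(s,t)+\sigma^2b(s)b(t)=C(s,t).$$
For these covariance operators, $\operatorname{tr}S^p=\int S(t_1,t_2)\cdots S(t_p,t_1)\,d\Lambda^{\otimes p}$. Adding the common cosine block, we get $\operatorname{tr}C_{\rm cf}^p\le\operatorname{tr}C^p$ for all $p\ge1$. The inequality is strict for $p=1$, because $\Lambda$ charges $(0,\infty)$. Both conclusions now follow from Lemma 4, since $t_\alpha\to\infty$ as $\alpha\to0$. ∎

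### D.4 Proof of Theorem 5

Rescale so that $\sigma=1$. Let $U=\epsilon-\epsilon'$, $\omega(x)=e^{-x^2/(2h^2)}$ and $y_0=h^2/(1+h^2)$. Differentiating the kernel and symmetrizing gives
$$\|v\|^2=\mathbb E[(h^{-2}-h^{-4}U^2)\omega(U)],\qquad 2\langle v,b\rangle=h^{-2}\mathbb E[U^2\omega(U)].$$
Hence
$$\operatorname{tr}C=1-\mathbb E\omega(U),\qquad\Delta=\frac{1+h^2}{h^4}\,\mathbb E[(y_0-U^2)\omega(U)].\tag{6}$$

*Exponential noise.* Here $|U|$ is standard exponential. Put $I_j=\int_0^\infty x^j\omega(x)e^{-x}dx$, so that $I_0=hR(h)$. Integration by parts gives $I_0+I_1/h^2=1$ and $I_1+I_2/h^2=I_0$. Substituting into (6),
$$\Delta=1+h^2-h(2+h^2)R(h).\tag{7}$$
This has the sign of
$$F(h)=e^{-h^2/2}\frac{1+h^2}{h(2+h^2)}-\int_h^\infty e^{-y^2/2}dy,\qquad\text{and}\qquad F'(h)=e^{-h^2/2}\frac{h^2-2}{h^2(2+h^2)^2}.$$
So $F$ decreases from $+\infty$ on $(0,\sqrt2]$ and then increases to $0$. It therefore has a single zero $h_*$, and is positive exactly on $(0,h_*)$. Since $R(1)=0.655\ldots<2/3$, we have $h_*>1$.

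*Log-concave noise.* We use the classical method of counting sign changes, as in Eskenazis et al. (2018). The density $p$ of $|U|$ is log-concave on $(0,\infty)$, and $\int x^2p=2$.

Suppose that $h\ge h_*$ and $\Delta>0$. By (6), $\int x^2\omega p\big/\int\omega p<y_0$. The same ratio with $e^{-ax}$ in place of $p$ is continuous in $a$, is at least $y_0$ at $a=1$, and tends to zero as $a\to\infty$. Hence there are $a>1$ and $L>0$ such that $d(x)=p(x)-Le^{-ax}$ satisfies
$$\int\omega d=\int x^2\omega d=0 .$$
Put $y_a=2/a^2<2$. Since $\int_0^\infty(x^2-y_a)e^{-ax}dx=0$,
$$\int(x^2-y_a)\,d(x)\,dx=2-y_a>0.\tag{8}$$

By log-concavity, $\{d\ge0\}$ is an interval. If it were empty, a point or a half-line, the two orthogonality relations would force $d=0$ almost everywhere, contradicting (8). So it has finite endpoints $x_1<x_2$.

The function $g(y)=(y-y_a)e^{y/(2h^2)}$ is convex on $[0,\infty)$, because $y_a<4h^2$. Let $\ell$ be its secant through $x_1^2$ and $x_2^2$. Then $(g-\ell)(x^2)\,d(x)\le0$ for all $x>0$, and so
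$$\int(x^2-y_a)\,d(x)\,dx=\int(g-\ell)(x^2)\,\omega(x)\,d(x)\,dx\le0 .$$
This contradicts (8). ∎
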